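# The Exact Cost of Small Trading Fees in Minimax Option Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Frongillo and Wibisono priced an option through a game between an investor and an adversary who chooses the law of the price path. They showed that the value of the game tends to the Black-Scholes price as trading becomes more frequent. Trading in their game is free. We ask what happens when every trade costs a fraction $\varepsilon$ of its value. In classical superhedging, any positive fee raises the price to the trivial buy-and-hold bound. The same happens here if the adversary's variance is bounded only between consecutive trades. Under the continuous variance constraint of the original game, however, Black-Scholes survives. For every convex Lipschitz payoff, the fee adds $(I/\sqrt\pi+o(1))\,\varepsilon\log(1/\varepsilon)$ to the price, where $I$ is an explicit integral of the *third* derivative of the Black-Scholes value. The adversary attains this premium by letting the quoted price lag behind a martingale on all time scales at once.

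## 1 Introduction

The seller of an option can offset her risk by trading the underlying asset. The Black-Scholes price is the cost of doing so when the asset follows geometric Brownian motion. Abernethy, Frongillo and Wibisono [2] obtained the same price without that model. In their game, Nature may choose any random price path that obeys a bound on conditional second moments and a mild bound on individual returns. The investor minimizes her expected shortfall against the option's payoff, with surpluses counted as negative shortfall. As the number of trading dates grows, the value of the game converges to the Black-Scholes price $\beta$.

This limit relies on more and more free trading, so we ask whether it survives a small proportional fee $\varepsilon$. There is good reason to expect that it does not. Even under geometric Brownian motion, the cheapest way to superhedge a call with a positive fee is to buy the share and hold it [16].

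The answer depends on a feature peculiar to [2]. That paper has two variance constraints. The discrete one bounds the movement between consecutive trading dates, and the continuous one bounds it over every time interval. Without fees, Nature must play a martingale on the trading dates, and the two constraints give the same limit. With a fee, the price only has to stay *near* a martingale. The discrete game then collapses to buy-and-hold, while the continuous game has value

$$\beta+\Big(\frac{I(g)}{\sqrt\pi}+o(1)\Big)\,\varepsilon\log\frac1\varepsilon .$$

Here $g$ is the payoff, and $I(g)$ measures how quickly the option's second derivative, its *gamma*, changes with the price.

The rate has the following heuristic explanation. By letting the quoted price lag, Nature can give the nearby martingale extra variance $a_h\varepsilon\sqrt h$ over windows of length $h$. All dyadic horizons between $\varepsilon^2$ and $1$ share one spread, which forces $\sum_h a_h^2\lesssim1$. Nature gives the extra variance back on rare events where gamma has fallen by about $\sqrt{h\log(h/\varepsilon^2)}$. Horizon $h$ therefore earns about $a_h\varepsilon\sqrt{\log(h/\varepsilon^2)}$ per unit of time, and the best allocation earns order $\varepsilon\log(1/\varepsilon)$.

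Three remarks on the result are in order.

1. The payoff need not be smooth, so calls and puts are included. For an at-the-money call, $I(g)$ tends to $1/2$ as the total variance tends to zero.
2. The expansion is uniform over all sufficiently large trading frequencies. The fee is not tied to a particular power of the number of dates.
3. Nature's strategy is explicit, while the investor's comes from a minimax theorem. We do not determine the next term of the expansion.

### Previous Work

Adversarial option pricing was developed by DeMarzo, Kremer and Mansour [5]. Abernethy, Bartlett, Frongillo and Wibisono [1] proved a pathwise counterpart of [2] with an explicit hedge, and Lam and Liu [13] treated American and nonconvex payoffs. These results concern free trading. The closest work with fees is by Gofer [7]. He showed that quadratic variation alone cannot control regret with switching costs, and he obtained upper bounds on option prices by also restricting the length of the path. We allow paths of infinite length and obtain matching bounds.

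The buy-and-hold theorem is due to Soner, Shreve and Cvitanić [16]. See [8] for a general version and [6] for model-free duality with fees. Nontrivial limits with a modified volatility arise when the fee shrinks like $n^{-1/2}$ with the number $n$ of dates, as in Leland [14], Kusuoka [11], and Bank, Dolinsky and Gökay [3]. For a utility maximizer in a known model, the correction has order $\varepsilon^{2/3}$ [17, 10]. We know of no earlier analysis of fees under a conditional variance bound at every horizon.

We borrow several ideas. Duality with martingales inside the spread goes back to Jouini and Kallal [9], and Kusuoka [11] used the spread to alter the variance of such a martingale. We also use Lindeberg's replacement method and the John-Nirenberg stopping argument (see [12] for the latter in the setting of processes).

## 2 The Minimax Option Game with Fees

**Notation.** We write $\mathbb E_s$ for conditional expectation at time $s$, $\mathcal N$ for a standard normal variable, and $\varphi$ for its density. Throughout,
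$$\Lambda=\log(1/\varepsilon^2).$$
The proofs use a fixed parameter $\delta\in(0,1/10)$, which is sent to zero last, and $\varepsilon$ is taken small given $\delta$. Constants $C$ depend only on the payoff, the total variance and $\delta$. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform in all other variables.

### 2.1 Problem setting and definitions

We rescale time in [2] so that the volatility is $1$ and the option expires at time $c$. The payoff $g:[0,\infty)\to[0,\infty)$ is convex and Lipschitz. We exclude affine payoffs, for which a static hedge gives a premium of $O(\varepsilon)$.

Let $G_t=\exp(B_t-t/2)$, where $B$ is a Brownian motion, and put
$$u(\tau,x)=\mathbb E\,g(xG_\tau),\qquad \beta=u(c,1),\qquad I(g)=\int_0^c\mathbb E\big|G_t^3\,u_{xxx}(c-t,G_t)\big|\,dt .$$

The trading dates form the grid $\mathbb T=\{0,\Delta,\dots,c\}$, where $\Delta=c/n$. As in [2], fix positive numbers $\zeta_n\to0$ with $\liminf n\zeta_n^2/\log n>16c$.

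**Definition 1.** A strategy for Nature is a continuous nonnegative process $X$ with $X_0=1$ such that, in its natural filtration,
$$\mathbb E_s(X_t-X_s)^2\le(e^{t-s}-1)X_s^2\qquad(0\le s\le t\le c),\tag{CVC}$$
$$|X_{t+\Delta}/X_t-1|\le\zeta_n\qquad(t\in\mathbb T,\ t<c).\tag{ZC}$$

### 2.2 The pricing game

At each date $t<c$, the investor buys $\theta_t$ shares, where $\theta_t$ is a bounded measurable function of the path so far. She closes the position at expiry, so $\theta_c=-\sum_{t<c}\theta_t$. The value of the game is
$$V_n(\varepsilon)=\inf_\theta\sup_X\ \mathbb E\Big[g(X_c)+\sum_{t\in\mathbb T}(\theta_t+\varepsilon|\theta_t|)X_t\Big].$$
For $\varepsilon=0$, summation by parts gives the loss used in [2]. We write $V_n^D(\varepsilon)$ for the value of the *discrete game*, in which the variance bound is imposed only between consecutive dates.

We work in the regime $\zeta_n\le\varepsilon$, which includes all large $n$ for each fixed fee. In this regime $n\to\infty$ as $\varepsilon\to0$, so eventually
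$$\Delta\le\zeta_n^2/\log n\le\varepsilon^2.\tag{1}$$

## 3 The Main Result

We first state the theorem and reduce it to lemmas. The two longer arguments are in the appendices.

**Theorem 1.** *We have $0<I(g)<\infty$ and*
$$\lim_{\varepsilon\to0}\ \sup_{n:\ \zeta_n\le\varepsilon}\ \left|\frac{V_n(\varepsilon)-\beta}{\varepsilon\log(1/\varepsilon)}-\frac{I(g)}{\sqrt\pi}\right|=0 .$$

*Proof.* Lemma 2 gives $0<I(g)<\infty$. Lemmas 1 and 4 give
$$V_n(\varepsilon)\le\beta+\Big(\frac{I(g)}{2\sqrt\pi}+o(1)\Big)\varepsilon\Lambda,$$
and Lemma 5 gives the reverse inequality. Finally, $\Lambda=2\log(1/\varepsilon)$. ∎

The first lemma removes the investor from the problem. Call $(S,M)$ an *admissible pair* if both processes are indexed by $\mathbb T$ and adapted to a filtration that is trivial at time $0$, and:

- $S_0=1$, and $S$ satisfies (CVC) and (ZC) on $\mathbb T$;
- $M$ is a martingale with $|M_t-S_t|\le\varepsilon S_t$.

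**Lemma 1.** *(a) $V_n(\varepsilon)\le\sup\mathbb E g(S_c)$, where the supremum is over admissible pairs.*

*(b) Suppose $X$ is adapted to a filtration that carries a martingale $M$ with $|M-X|\le\varepsilon X$. Then every investor strategy loses at least $\mathbb Eg(X_c)$ against $X$.*

*Proof.* For (b), we have $(\theta_t+\varepsilon|\theta_t|)X_t\ge\theta_tM_t$. The sum $\sum_t\theta_tM_t=\sum_{t<c}\theta_t(M_t-M_c)$ has mean zero.

For (a), let $\mathcal K$ be the set of laws of $(S,r)$ such that $|r|\le\varepsilon$, $S_0=1$, and $S$ satisfies (CVC) and (ZC) on $\mathbb T$ in its own filtration. These laws live on a fixed compact set. Testing (CVC) against nonnegative continuous functions of the past shows that $\mathcal K$ is convex and weakly compact.

Restrict the investor to continuous functions of past grid prices, and consider
$$\mathbb E\Big[g(S_c)+\sum_{t<c}\big(\theta_t(S_t-(1+r)S_c)+\varepsilon|\theta_t|S_t\big)\Big].$$
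The choice $r=\varepsilon\operatorname{sgn}\theta_c$ recovers her loss, so $V_n(\varepsilon)$ is at most the $\inf_\theta\sup_{\mathcal K}$ of this expression. It is continuous and convex in $\theta$, and continuous and affine in the law. Since $\mathcal K$ is compact and convex, Sion's theorem [15] exchanges the infimum and supremum.

For a fixed law, set $M_c=(1+r)S_c$ and $M_t=\mathbb E[M_c\mid S_0,\dots,S_t]$ for $t<c$. If $|M_t-S_t|\le\varepsilon S_t$ almost surely for all $t$, the infimum is $\mathbb Eg(S_c)$. Otherwise it is $-\infty$, by scaling and the density of continuous functions in $L^1$. ∎

The second lemma bounds derivatives of the Black-Scholes value by the price of a calendar spread. Define
$$\gamma(\tau,y)=\tfrac12u_{xx}(\tau,e^y),\qquad \Omega(\tau,x)=\frac{u(4\tau,x)-u(\tau,x)}{\tau}.$$
At $y=\log x$ we have $u_\tau=x^2\gamma$ and $x^2\gamma_y=\frac12x^3u_{xxx}$.

**Lemma 2.** *Let $0<\tau\le4c+4$, $\tau'\in[\tau/2,\tau]$, $|y-\log x|\le\sqrt\tau$ and $0\le i,j\le2$. Then*
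$$x^2\,|\partial_\tau^i\partial_y^j\gamma(\tau',y)|\le C\tau^{-i-j/2}\,\Omega(\tau,x),\qquad \Omega(\tau,x)\le Cx\tau^{-1/2}.$$
*Moreover, $\gamma>0$ and $0<I(g)<\infty$.*

*Proof.* The payoff is an affine function plus a mixture of calls $(x-k)^+$ under a finite nonzero measure. It suffices to prove the inequalities for calls, uniformly in $k$. For a call,
$$\gamma(\tau,y)=\frac{e^{-y}}{2\sqrt\tau}\,\varphi\Big(\frac{y-\log k+\tau/2}{\sqrt\tau}\Big).$$
Put $z=\log(x/k)/\sqrt\tau$. Differentiation bounds the left side of the first inequality by $Cx\tau^{-i-(j+1)/2}e^{-z^2/4}$. Also $\Omega=\tau^{-1}\int_\tau^{4\tau}x^2\gamma(v,\log x)\,dv$. This is at most $Cx\tau^{-1/2}$, and the range $[3\tau,4\tau]$ contributes at least $C^{-1}x\tau^{-1/2}e^{-z^2/4}$.

Since $\mathbb E\,\Omega(\tau,G_{c-\tau})=(u(c+3\tau,1)-\beta)/\tau\le C$, the integrand of $I(g)$ is at most $C(c-t)^{-1/2}$. The function $u_{xx}$ is positive and integrable in $x$, hence not constant, so $I(g)>0$. ∎

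The third lemma is the core of the upper bound. It limits Nature's gain over a short block of time.

**Lemma 3.** *Let $(S,M)$ be admissible, $\tau\in[\varepsilon,4c+4]$ and $\ell=\tau\Lambda^{-3/2}$. For dates $s\le t\le s+\ell$ and $x=M_s$,*
$$\mathbb E_su(\tau-t+s,M_t)-u(\tau,x)\le\varepsilon\Lambda\ell\left[\frac{1+\delta}{2\sqrt\pi}|x^3u_{xxx}(\tau,x)|+o(1)\frac{\Omega(\tau,x)}{\sqrt\tau}\right]+\varepsilon^2x .$$

The proof, in Appendix A, adds up the constraints (CVC) over all subintervals of the block. The nonnegative weights come from a running envelope of gamma.

**Lemma 4.** *Uniformly over admissible pairs, $\mathbb Eg(S_c)\le\beta+\big(\frac{I(g)}{2\sqrt\pi}+o(1)\big)\varepsilon\Lambda$.*

*Proof.* We first derive a crude bound. Let $s\le t$ be dates, $\tau\ge\varepsilon$, and $\tau+t-s\le4c+4$. Cut $[s,t]$ greedily into the longest blocks that Lemma 3 allows. There are $O(\Lambda^{5/2})$ blocks, and by Lemma 2 each contributes at most $C\varepsilon\Lambda^{-1/2}$ in expectation. Thus
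$$\mathbb Eu(\tau,M_t)\le\mathbb Eu(\tau+t-s,M_s)+C\varepsilon\Lambda^2.\tag{2}$$
This also holds with any call in place of $g$.

Now take a sequence of admissible pairs with $\varepsilon\to0$. We may assume $\mathbb Eg(S_c)\ge\beta$. Put $\tau_t=c-t+\varepsilon$. Jensen's inequality gives $g\le u(\varepsilon,\cdot)$, so
$$\mathbb Eg(S_c)\le\mathbb Eu(\varepsilon,M_c)+C\varepsilon,\qquad u(\tau_0,M_0)=\beta+O(\varepsilon).\tag{3}$$
Applying (2) on $[t,c]$ and on $[0,t]$ gives
$$\mathbb Eu(\tau_t,M_t)\ge\beta-C\varepsilon\Lambda^2,\qquad \mathbb Eu(4\tau_t,M_t)\le\beta+C\tau_t+C\varepsilon\Lambda^2.\tag{4}$$
Subtracting and using $\tau_t\ge\varepsilon$, we obtain
$$\tau_t^{-1/2}\,\mathbb E\,\Omega(\tau_t,M_t)\le C\tau_t^{-1/2}+C\varepsilon\Lambda^2\tau_t^{-3/2}\le C\tau_t^{-3/4}.\tag{5}$$

Next we show that $M_{t_\varepsilon}$ converges in law to $G_t$ whenever $t_\varepsilon\to t<c$. Second moments are bounded, so any subsequential limit $W$ has mean $1$, and expectations of continuous functions of linear growth converge. By (2) for calls, $\mathbb E(W-k)^+\le\mathbb E(G_t-k)^+$ for all $k>0$. By (4),
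$$0\le\mathbb Eu(c-t,W)-\beta=\int_0^\infty u_{xx}(c-t,k)\big[\mathbb E(W-k)^+-\mathbb E(G_t-k)^+\big]\,dk .$$
Since $u_{xx}>0$, all call prices agree, and $W$ has the law of $G_t$.

Finally, sum Lemma 3 over the greedy partition of $[0,c]$ and divide by $\varepsilon\Lambda$. Every block except the last has length $(1+o(1))\ell$, and the last contributes $o(1)$ by (5). Lemma 2 and (5) dominate the resulting Riemann sums by the integrable function $C(c-t)^{-3/4}$. Dominated convergence and (3) give
$$\limsup\frac{\mathbb Eg(S_c)-\beta}{\varepsilon\Lambda}\le\frac{1+\delta}{2\sqrt\pi}\,I(g).$$
Let $\delta\to0$. ∎

The last lemma, proved in Appendix B, shows that Nature can attain this bound.

**Lemma 5.** $V_n(\varepsilon)\ge\beta+\big(\frac{I(g)}{2\sqrt\pi}-o(1)\big)\varepsilon\Lambda$.

For a call with strike $k$, weighting by $x^2u_{xx}$ turns $\log G$ into a Brownian bridge ending at $\log k$. With $d=-(\log k+c/2)/\sqrt c$, this gives
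$$I(g)=k\varphi(d)\int_0^1\mathbb E\Big|\sqrt{\tfrac{s}{1-s}}\;\mathcal N+d+2\sqrt c\Big|\,ds .$$
For $k=1$, the right side tends to $1/2$ as $c\to0$.

We close with the contrasting behavior of the discrete game. The argument is the familiar one behind the buy-and-hold theorem [8, 16].

**Proposition 1.** *For every fixed $\varepsilon\in(0,1)$,*
$$g(0)+g'(\infty)\le\liminf_nV^D_n(\varepsilon)\le\limsup_nV^D_n(\varepsilon)\le g(0)+\frac{1+\varepsilon}{1-\varepsilon}\,g'(\infty).$$

*Proof.* For the upper bound, buy and hold $g'(\infty)/(1-\varepsilon)$ shares.

For the lower bound, fix $N$ and let $M_j=\prod_{i\le j}(1+\varepsilon\omega_i/2)$ with independent fair signs $\omega_i$. Let $X$ interpolate these values linearly at the times $cj/N$. Since $\log X$ is uniformly Lipschitz, $X$ is allowed in the discrete game for large $n$. Lemma 1(b), with the martingale $M_{\lceil Nt/c\rceil}$, gives $V_n^D(\varepsilon)\ge\mathbb Eg(M_N)$. As $N\to\infty$, we have $M_N\to0$ almost surely while $\mathbb EM_N=1$. Hence $\mathbb Eg(M_N)\to g(0)+g'(\infty)$. ∎

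## A Proof of Lemma 3

All times in this appendix are trading dates. Let $Y=\log M$. Each step of $Y$ has size at most $5\varepsilon$. Put $a=\varepsilon^2\Lambda^{3/2}$ and
$$\psi(h)=(1+\delta)\Big(\sqrt{(h+ea)\log(e+h/a)}-\sqrt{ea}\Big).$$
This function is increasing and concave, with $\psi(0)=0$. Differentiation gives
$$\psi'(0)\le Ca^{-1/2},\qquad\int_0^1\psi'(h)^2\,dh=(1+\delta+o(1))^2\,\Lambda^2/8 .\tag{6}$$
We use the following estimates, which are proved at the end of this appendix.

**Lemma 6.** *Let $(S,M)$ be admissible and $s\le t\le s+h$, where $\varepsilon^2\le h\le1/\Lambda$.*

*(i) $\big(\mathbb E_s(M_t/M_s-1)^2\big)^{1/2}\le\sqrt{e^h-1}+C\varepsilon$.*

*(ii) $\mathbb P_s\big(\max_{s\le r\le t}|Y_r-Y_s|>Cj\sqrt h\big)\le2^{-j}$ for $j=1,2,\dots$.*

*(iii) If $h\ge a$ and $\Lambda^{1/2}\le|p|\le a^{-1/2}$, then $\mathbb E_se^{p(Y_t-Y_s)}\le e^{(1+o(1))p^2h/2}$.*

*If also $h\le\Lambda^{-5/4}$, then:*

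*(iv) $\mathbb E_s\max_{s\le r\le t}\big(|Y_t-Y_r|-\psi(t-r)\big)\le C\sqrt a$.*

*(v) For adapted weights $0\le k_r\le\psi'(t-\Delta-r)$,*
$$\mathbb E_s\Big[M_t\Big|\sum_{s\le r<t}k_r(M_{r+\Delta}-M_r)\Big|\Big]\le(1+\delta+o(1))\frac{\Lambda}{2\sqrt\pi}M_s^2 .$$

To prove Lemma 3, shift the block to $[0,b]$, where $0<b\le\ell$, and condition on its start. Write $x=M_0$ and $\Omega=\Omega(\tau,x)$.

**Reducing to excess variance.** Let $A$ be the compensator of $e^{-r}M_r^2$. With $v_r=\mathbb E_r(M_{r+\Delta}/M_r-1)^2$, its increments are
$$dA_r:=A_{r+\Delta}-A_r=e^{-r-\Delta}M_r^2(1+v_r-e^\Delta)\ge-\Delta M_r^2.\tag{7}$$
In (CVC), substitute $S=M+(S-M)$ and discard the squared increment of $S-M$. This yields
$$\mathbb E_s(A_t-A_s)\le C\varepsilon(t-s)M_s^2-2e^{-t}\,\mathbb E_s\big[(M_t-M_s)(S_t-M_t)\big].\tag{8}$$

Let $\sigma$ be the first time that $|Y_r-Y_0|>\Lambda^{-1/8}\sqrt\tau$, capped at $b$. Doob's inequality and Lemma 6(iii), with $p=\pm\Lambda^{11/8}\tau^{-1/2}$, give
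$$\mathbb P(\sigma<b)\le2e^{-\Lambda^{5/4}/3}\le\varepsilon^{10}.$$
For $r\le\sigma$ we have $|Y_r-Y_0|\le2\Lambda^{-1/8}\sqrt\tau$. Define
$$H_r=e^{r\wedge\sigma}\gamma(\tau-r\wedge\sigma,\,Y_{r\wedge\sigma}).$$
Lemma 2 gives $0\le H_r\le C\Omega/x^2$. For $r<\sigma$, Taylor's formula, Lemma 2 and (1) give
$$\mathbb E_ru(\tau-r-\Delta,M_{r+\Delta})-u(\tau-r,M_r)=H_r\,dA_r+O\big(\varepsilon\tau^{-1/2}\Omega\,(v_r+\Delta)\big).$$
Lemma 6(i) gives $\mathbb E\sum_{r<\sigma}v_r\le C\ell$.

On $\{\sigma<b\}$, the expected increase of $u$ after $\sigma$ is at most $Cx$, because $u$ is Lipschitz in $x$ and increasing in $\tau$. On the same event, $-H_\sigma\mathbb E_\sigma(A_b-A_\sigma)\le H_\sigma M_\sigma^2\le Cx\varepsilon^{-1/2}$. Therefore
$$\mathbb Eu(\tau-b,M_b)-u(\tau,x)\le\mathbb E\sum_{r<b}H_r\,dA_r+C\varepsilon\ell\tau^{-1/2}\Omega+\varepsilon^3x.\tag{9}$$

**Replacing gamma by an envelope.** By Lemma 2, for $s\le r\le\sigma$,
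$$|H_r-H_s|\le K_0|Y_r-Y_s|+K_1(r-s),$$
where $x^2K_0=\frac12|x^3u_{xxx}(\tau,x)|+o(1)\tau^{-1/2}\Omega$ and $x^2K_1=C\Omega/\tau$. Concavity and $\psi(\ell)\ge\sqrt\ell$ give $r-s\le\sqrt\ell\,\psi(r-s)$. Set $K=K_0+K_1\sqrt\ell$, so that
$$x^2K=\tfrac12|x^3u_{xxx}(\tau,x)|+o(1)\tau^{-1/2}\Omega\le C\tau^{-1/2}\Omega.\tag{10}$$

For $0\le s\le r<b$, define
$$F(s,r)=\max_{0\le q\le s}\big(H_q-K\psi(r-q)\big)^+ .$$
We always have $0\le F\le C\Omega/x^2$ and $F(r,r)\ge H_r$. If $r\le\sigma$, then
$$F(r,r)-H_r\le K\max_{q\le r}\big(|Y_r-Y_q|-\psi(r-q)\big).$$
Also $\mathbb E[M_r^2;\sigma<r]\le Cx^2\varepsilon^{10}$. Thus (7) and Lemma 6(iv) give
$$\mathbb E\sum_{r<b}\big(H_r-F(r,r)\big)\,dA_r\le C\ell x^2K\sqrt a+\varepsilon^3x.\tag{11}$$

**Summing the constraints.** Set $F(-\Delta,\cdot)=F(\cdot,b)=0$ and $f(s,r)=F(s,r)-F(s-\Delta,r)$. For $r<b$, $f(s,r)$ is the positive part of the minimum of the quantities
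$$H_s-K\psi(r-s),\qquad H_s-H_q+K\big(\psi(r-q)-\psi(r-s)\big)\quad(0\le q<s).$$
Each is nonincreasing in $r$, because $\psi$ is increasing and concave. Hence the weights
$$w(s,t)=f(s,t-\Delta)-f(s,t)\qquad(s<t\le b)$$
are nonnegative and known at time $s$. Telescoping gives
$$\sum_{s\le r<t}w(s,t)=F(r,r),\qquad k(r,t):=\sum_{s\le r}w(s,t)=F(r,t-\Delta)-F(r,t).$$
Multiply (8) by $w(s,t)$ and sum. Using Doob's $L^2$ inequality for the first term on the right, we obtain
$$\mathbb E\sum_{r<b}F(r,r)\,dA_r\le C\varepsilon\ell\Omega+\frac{2\varepsilon}{1-\varepsilon}\sum_{0<t\le b}\mathbb E\Big[M_t\Big|\sum_{r<t}k(r,t)(M_{r+\Delta}-M_r)\Big|\Big].$$

For $t<b$, concavity gives $0\le k(r,t)\le K\Delta\,\psi'(t-\Delta-r)$. By Lemma 6(v), these terms contribute at most
$$(1+\delta+o(1))\,\varepsilon\Lambda\ell\,x^2K/\sqrt\pi .$$
For $t=b$, use $k\le C\Omega/x^2$ and Cauchy-Schwarz. The contribution is at most $C\varepsilon\sqrt\ell\,\Omega=C\varepsilon\Lambda^{3/4}\ell\tau^{-1/2}\Omega$. Since $\sqrt a=\varepsilon\Lambda^{3/4}$, combining these bounds with (9)–(11) proves Lemma 3. ∎

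**Proof of Lemma 6.** Part (i) follows from (CVC), the bound $|M-S|\le\varepsilon S$ and the triangle inequality. The grid is finite, so these conditional bounds also hold from stopping times.

*(ii)* Start from any stopping time in $[s,t]$. By (i) and Doob's inequality, the probability that $Y$ moves by more than $C\sqrt h$ before $t$ is at most $1/2$. The overshoot is at most $5\varepsilon\le5\sqrt h$. Restart and iterate.

*(iii)* Let $m$ be the largest multiple of $\Delta$ not exceeding $\varepsilon^2\Lambda$. Cut $[s,t]$ into at most $(1+o(1))h/m$ intervals of length at most $m$. Let $U$ be the increment of $Y$ over one of them. Expand $e^{pU}$ to second order in the centered variable $e^U-1$. Since $|p|\sqrt m\le\Lambda^{-1/4}$, parts (i) and (ii) bound the conditional mean by
$$1+(1+o(1))p^2m/2+C(|p|\sqrt m)^3=1+(1+o(1))p^2m/2 .$$
Multiply these bounds.

*(iv)* Let $h_j=ea(1+\delta)^j$, and group the times $r$ according to $t-r+ea\in[h_j,h_{j+1})$. For a nonempty group, put
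$$p=\sqrt{\log(h_j/a)/h_j},\qquad z=(1+\delta)ph_j .$$
Then $p$ lies in the range of (iii), and $\psi(t-r)\ge z-C\sqrt a$ on the group.

Let $q$ be the first time in the group and $D=\max_{q\le r\le t}(Y_t-Y_r)$. Let $\sigma_i$ be the first time from $q$ onward at which $Y\le Y_q-i/p$. Considering the last level reached gives
$$e^{pD}\le e\sum_{i\ge0}\mathbf 1\{\sigma_i\le t\}\,e^{p(Y_t-Y_{\sigma_i})}.$$
By (ii), the expected number of terms is at most $1+Cp\sqrt{h_j}$. Applying (iii) from each $\sigma_i$, with $h=h_{j+1}$, yields
$$\mathbb E_s(D-z)^+\le\frac{e^{-pz}}p\,\mathbb E_se^{pD}\le C\sqrt{h_j}\,(h_j/a)^{-(1+\delta-o(1))/2}\le C\sqrt a\,(h_j/a)^{-\delta/4}.$$
The same argument applies to $-Y$. Sum over $j$.

*(v)* Normalize $M_s=1$ and call the sum $Z$. Cut $[s,t]$, starting from the right, into intervals of length $m$ and one possibly shorter interval. Number them $i=0,1,\dots$. Let $W_i$ be the contribution of interval $i$ to $Z$, divided by the value of $M$ at its left end. On that interval, $k_r\le\psi'(im)$.

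Given the past, $W_i$ is centered, and by (i) its variance is at most $s_i^2=(1+o(1))m\psi'(im)^2$. Martingale transforms with multipliers in $[-1,1]$ are bounded on $L^3$ [4], so by (ii) its third absolute moment is at most $Cs_i^3$. By (6),
$$\max_is_i=o(1),\qquad \Sigma^2:=\sum_is_i^2\le(1+\delta+o(1))^2\Lambda^2/8 .$$

Let $\Psi(v,z)=\mathbb E|z+\sqrt v\,\mathcal N|$. Then $\Psi_v=\frac12\Psi_{zz}\ge0$, and $|\Psi_{zzz}|+|\Psi_{vv}|\le C/\Lambda$ for $v\ge\Lambda$. Start from $(v,z)=(\Sigma^2+\Lambda,0)$. In chronological order, add $W_i$ to $z$ and subtract $s_i^2$ from $v$. Each step raises the mean of $\Psi$ by at most $Cs_i^3/\Lambda$. Hence
$$\mathbb E_s\Big|\sum_iW_i\Big|\le\sqrt{\tfrac2\pi(\Sigma^2+\Lambda)}+o(\Lambda)\le(1+\delta+o(1))\frac{\Lambda}{2\sqrt\pi}.$$
Finally, $\|M_r-1\|_2=o(1)$ on $[s,t]$. Orthogonality gives $\|Z-\sum_iW_i\|_2=o(\Lambda)$, and Cauchy-Schwarz gives $\mathbb E_s|(M_t-1)Z|=o(\Lambda)$. ∎

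## B Proof of Lemma 5

Nature plays on a finite binary tree and interpolates linearly. Symbols introduced here are local to this appendix.

**Parameters.** Put $\lambda=1/\delta$, and let $N$ be the least integer with $(\lambda+2)\sqrt{c/N}\le\varepsilon$. We measure time in steps of length $c/N$. Set
$$\kappa=(1-\varepsilon\sqrt\Lambda)\frac cN,\qquad N'=\lfloor(1-\delta)N\rfloor,\qquad h_*=\lfloor N/\Lambda^2\rfloor,\qquad\tau_t=\kappa(N-t).$$
Then $\log N=\Lambda+O(1)$, $\sqrt\kappa\le\delta\varepsilon$, and $\lambda\sqrt\kappa\sim\varepsilon/(1+2\delta)$. For $0\le h\le N$, define
$$\rho_h=\frac1\Lambda\sqrt{\frac{2\log(h+\Lambda)}{h+\Lambda}},\quad\nabla_h=\rho_h-\rho_{h+1},\quad\Pi_h=\sum_{j<h}\rho_j,\quad w_h=\sqrt{1+h/\Lambda}.$$
Differentiation and comparison with integrals give
$$\nabla_h\sim\frac{\rho_h}{2(h+\Lambda)},\qquad w_h\rho_h\le\frac C\Lambda,\qquad\Pi_{h+1}\le Cw_h,\qquad\sqrt\kappa\,\Pi_N\to0,\tag{12}$$
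$$\sum_{h<h_*}\rho_h^2\to1,\qquad\sum_{h_*\le h\le N}\rho_h^2\to0,\qquad\sum_{h=1}^{h_*}\nabla_{h-1}\sqrt{h\log h}\sim\frac\Lambda{\sqrt8}.\tag{13}$$

Let $\omega_1,\dots,\omega_N$ be independent fair signs under a reference law $\mathbb Q$. Expectations without a superscript refer to $\mathbb Q$. With $T(z)=\tanh(z/\delta)$ and $s\le t$, put
$$Z_t=\sum_{j\le t}\rho_{t-j}\omega_j,\qquad D_s(t)=\mathbb E_sT'(Z_t),\qquad y_s(t)=\sum_{j\le s}\nabla_{t-j}\omega_j .$$
Note that $0<D_s(t)\le C$ and $|y_s(t)|\le\rho_{t-s}$. Since $|T''|+|T'''|\le CT'$, we have $T'(z+z')=T'(z)e^{O(|z'|)}$. Consequently
$$D_{s+1}(t)=D_s(t)(1+d_s\omega_{s+1}),\qquad|d_s|\le C\rho_{t-s-1},\tag{14}$$
where $d_s$ is known at time $s$.

**The price path.** A *schedule* is an adapted sequence $(\xi_t)$ with $\max_t\|\xi_t\|_\infty=o(1)$ and $\xi_t=0$ for $t\ge N'$. It specifies the relative excess variance in each step. Define
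$$J_t=1+\kappa\sum_{r<t}\xi_r,\qquad 1+v_t=e^\kappa J_{t+1}/J_t .$$
Then $J_t=1+o(1)$ and $v_t\sim\kappa$. Define a process $M$ with $M_0=1$, and Nature's law $\mathbb P$, by
$$\frac{M_{t+1}}{M_t}=\frac{1+v_t}{1-\sqrt{v_t}\,\omega_{t+1}},\qquad\mathbb P_t(\omega_{t+1}=\pm1)=\frac{(1\mp\sqrt{v_t})^2}{2(1+v_t)} .$$
Direct calculation shows that $M$ is a $\mathbb P$-martingale. Under the tilted law $d\mathbb P'=M_N\,d\mathbb P$, the sign $\omega_{t+1}$ has conditional mean $-\sqrt{v_t}$. For every $W$ known at time $t$,
$$\mathbb E_s^{\mathbb P}[M_t^2W]=M_s^2\,e^{\kappa(t-s)}\,\mathbb E_s[J_tW]/J_s .\tag{15}$$
The quoted price is
$$S_t=M_t(1+R_t),\qquad R_t=-\lambda\sqrt\kappa\;T(Z_{t\wedge N'}),$$
and $X$ is the linear interpolation of $S$. For $Y=\log M$ we have
$$Y_{t+1}-Y_t=\sqrt{v_t}\,\omega_{t+1}+\tfrac32v_t+O(\kappa^{3/2}).\tag{16}$$

The next two lemmas give a condition under which this path is allowed, and a profitable schedule that meets it.

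**Lemma 7.** *There is a constant $C_1$ such that $V_n(\varepsilon)\ge\mathbb E^{\mathbb P}g(S_N)$ whenever the schedule satisfies*
$$\mathbb E_s\xi_t\le2\lambda D_s(t)\big[(1-2\delta)\rho_{t-s}-C_1w_{t-s}|y_s(t)|\big]\qquad(s\le t<N').\tag{17}$$

**Lemma 8.** *Let $p_\delta=\mathbb E\,T'(\mathcal N)$. There is a schedule satisfying (17) such that, for $t<N'$,*
$$\mathbb E[\gamma(\tau_t,Y_t)\xi_t]\ge\varepsilon\Lambda\Big[(1-6\delta)\frac{p_\delta}{\sqrt2}\,\mathbf 1\{t\ge h_*\}\,\mathbb E|\gamma_y(\tau_t,Y_t)|-o(1)\Big].$$

**Deducing Lemma 5.** When $\tau_t\ge4\kappa$, Taylor's formula and Lemma 2 give
$$\mathbb E^{\mathbb P}_tu(\tau_{t+1},M_{t+1})-u(\tau_t,M_t)\ge\gamma(\tau_t,Y_t)M_t^2(v_t-\kappa)-C_0\kappa^{3/2}M_t/\tau_t ,$$
where $C_0$ does not depend on $\delta$. The expected errors sum to at most $2C_0\delta\varepsilon\Lambda$. The last three steps, and the difference between $S_N$ and $M_N$, cost $O(\varepsilon)$. We also have $u(\tau_0,1)=\beta-O(\varepsilon\sqrt\Lambda)$ and $v_t-\kappa\ge\kappa e^\kappa\xi_t/J_t$. By (15),
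$$\mathbb E^{\mathbb P}g(S_N)-\beta\ge\sum_{t<N'}\kappa e^{\kappa(t+1)}\,\mathbb E[\gamma(\tau_t,Y_t)\xi_t]-(2C_0\delta+o(1))\varepsilon\Lambda .$$

If $\kappa t\to r$, then (16) shows that, under $\mathbb Q$, $Y_t$ converges in law to $B_r+3r/2$. A Gaussian change of measure gives
$$e^r\,\mathbb E|\gamma_y(c-r,B_r+3r/2)|=\tfrac12\mathbb E|G_r^3u_{xxx}(c-r,G_r)| .$$
Lemmas 7 and 8 and Fatou's lemma now yield
$$\liminf\frac{V_n(\varepsilon)-\beta}{\varepsilon\Lambda}\ge(1-6\delta)\frac{p_\delta}{2\sqrt2}\int_0^{(1-\delta)c}\mathbb E|G_r^3u_{xxx}(c-r,G_r)|\,dr-2C_0\delta .$$
As $\delta\to0$, we have $p_\delta=\mathbb E[\mathcal N\,T(\mathcal N)]\to\sqrt{2/\pi}$. This proves Lemma 5. ∎

### Proof of Lemma 7

**Integrating the condition.** Write $h=t-s$. We claim that, for $s\le t\le N'$,
$$\mathbb E_s(J_t-J_s)\le2(1-\delta)\lambda\kappa\,\Pi_hD_s(t)-2\,\mathbb E_s(R_t-R_s)^2-5\sqrt\kappa\,|\mathbb E_sR_t-R_s| .\tag{18}$$
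Given the first $s$ signs, $Z_{t+1}$ has the law of $Z_t-y_s(t)+\rho_h\omega'$, where $\omega'$ is a new fair sign. Let $\chi$ be any of $T$, $T'$ and $(T-T(Z_s))^2$. Each satisfies $|\chi'|+|\chi''|\le CT'$, so Taylor's formula gives
$$|\mathbb E_s\chi(Z_{t+1})-\mathbb E_s\chi(Z_t)|\le CD_s(t)\big(|y_s(t)|+\rho_h^2\big).$$
By (12), when $t$ increases by one, the right side of (18) increases by at least
$$2\lambda\kappa D_s(t)\big[(1-\delta)\rho_h-C_1w_h(|y_s(t)|+\rho_h^2)\big].$$
This defines $C_1$, independently of the schedule. The left side increases by $\kappa\mathbb E_s\xi_t$, and $C_1w_h\rho_h\le\delta$ for small $\varepsilon$. Both sides vanish at $t=s$, so (17) implies (18).

**The constraint on the tree.** Let $\mu=\mathbb E^{\mathbb P'}_sR_t-\mathbb E_sR_t$, where $s\le t\le N'$. The $\mathbb Q$-martingale $r\mapsto\mathbb E_rT(Z_t)$ has increments $\omega_{r+1}$ times a predictable factor $(1+o(1))\rho_{t-r-1}D_r(t)$. By (14) and (12),
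$$\mathbb E_s^{\mathbb P'}D_r(t)=D_s(t)\,e^{O(\sqrt\kappa\,\Pi_N)}\sim D_s(t).$$
Summing the $\mathbb P'$-means of these increments gives
$$\mu=(1+o(1))\,\lambda\kappa\,\Pi_hD_s(t).\tag{19}$$

Put $j=J_t/J_s-1$. Then $|j|\le\kappa h$, and (18) gives $\mathbb E_sj\le C\varepsilon$. By (15),
$$\begin{aligned}\frac{\mathbb E_s^{\mathbb P}(S_t-S_s)^2}{M_s^2}&=e^{\kappa h}\,\mathbb E_s[(1+j)(1+R_t)^2]-2(1+R_s)(1+\mathbb E_sR_t+\mu)+(1+R_s)^2\\&\le(1+C\varepsilon)(e^{\kappa h}-1)+\mathbb E_sj+\mathbb E_s(R_t-R_s)^2-2(1+R_s)\mu .\end{aligned}$$
Also $\mathbb E^{\mathbb P}_s(S_t-S_s)=M_s(\mathbb E_sR_t-R_s+\mu)$. Combining these with (18) and (19), we obtain
$$\mathbb E_s^{\mathbb P}(S_t-S_s)^2+4\sqrt\kappa\,S_s\,|\mathbb E_s^{\mathbb P}(S_t-S_s)|\le(1+C\varepsilon)(e^{\kappa h}-1)S_s^2 .\tag{20}$$
Since $J$ and $R$ are constant after $N'$, the same calculation proves (20) for all $s\le t\le N$.

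**Interpolating.** Given the past, $S_{s+1}-S_s$ is determined by a sign with probabilities $1/2+O(\varepsilon)$. If its mean is $d$ and its standard deviation is $\varsigma$, then its absolute value is at most $|d|+(1+C\varepsilon)\varsigma$. By (20) with $h=1$, we have $\varsigma\le2\sqrt\kappa S_s$, and then, on every path,
$$(S_{s+1}-S_s)^2\le(1+C\varepsilon)\kappa S_s^2 .\tag{21}$$

Take real times $s'\le t'$, let $s=\lceil s'\rceil$, and condition on the first $s$ signs. We claim that
$$\mathbb E_s^{\mathbb P}(X_{t'}-X_{s'})^2\le(1+C\varepsilon)(e^{\kappa(t'-s')}-1)X_{s'}^2 .\tag{22}$$
For $t'\le s$, this follows from (21).

For $t'>s$, the left side of (20) is convex in the increment. Thus (20) also holds for $X_{t'}-S_s$ and $h=t'-s$, with a larger $C$. Now expand the square of
$$X_{t'}-X_{s'}=(s-s')(S_s-S_{s-1})+(X_{t'}-S_s),$$
where the first term is absent if $s'=s$. By (21), the square of the first term is at most $(1+C\varepsilon)\kappa(s-s')S_s^2$. The cross term is covered by the second term on the left of (20). Since $S_s\le(1+C\varepsilon)X_{s'}$, this proves (22).

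Our choice of $\kappa$ ensures $(1+C\varepsilon)\kappa\le c/N$. So (22) and Bernoulli's inequality imply (CVC), first in the tree filtration and then in the natural filtration of $X$.

In the original time units, $\log X$ is $(C/\varepsilon)$-Lipschitz. By (1), it changes by at most $C\zeta_n/\log n$ between trading dates, which gives (ZC). Finally,
$$|M_{\lceil t\rceil}/X_t-1|\le(\lambda+1+o(1))\sqrt\kappa\le\varepsilon .$$
Lemma 1(b) completes the proof. ∎

### Proof of Lemma 8

We construct the schedule recursively. Fix $t<N'$, drop $t$ from $D_s(t)$ and $y_s(t)$, and write $h=t-s$. We take
$$\xi_t=2\lambda\big[(1-3\delta)\xi'+\xi''\big].$$
The term $\xi''$ covers the negative term in (17), and $\xi'$ produces the profit.

**Constructing $\xi''$.** Define
$$U_s=\sqrt{w_h^2y_s^2+\rho_h^2/\Lambda},\qquad b_s=D_s(\delta\rho_h-C_1U_s).$$
We show that $b$ is a submartingale. Let $\widehat{\mathbb E}_s$ be the one-step expectation under which $\omega_{s+1}$ has mean $d_s$. By (14),
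$$\mathbb E_sb_{s+1}-b_s=D_s\big[\delta\nabla_{h-1}-C_1(\widehat{\mathbb E}_sU_{s+1}-U_s)\big].\tag{23}$$
Writing $w=w_{h-1}$ and $\nabla=\nabla_{h-1}$, we have
$$\widehat{\mathbb E}_sU_{s+1}^2-U_s^2=-\frac{y_s^2}\Lambda+2w^2d_sy_s\nabla+w^2\nabla^2+\frac{\rho_{h-1}^2-\rho_h^2}\Lambda .$$
The first two terms sum to at most $\Lambda w^4d_s^2\nabla^2$. By (12) and (14), the whole expression is at most $C\rho_h\nabla/\Lambda$. Since $U_s\ge\rho_h/\sqrt\Lambda$, it follows that $\widehat{\mathbb E}_sU_{s+1}-U_s\le C\nabla/\sqrt\Lambda$. Hence (23) is nonnegative.

In the other direction, Jensen's inequality for the Euclidean norm gives
$$\widehat{\mathbb E}_sU_{s+1}-U_s\ge-\frac{w_h|y_s|}{h+\Lambda}-C\nabla .$$
Moreover, $\|y_s\|_2^2\le C\nabla_h\rho_h$, so $w_h\|y_s\|_2\le C\rho_h$. Therefore (23) has $L^2$ norm at most $C\nabla_{h-1}$, and $\|b_s\|_2\le C\rho_h$.

Let $m$ be the martingale part of $b$, started at $0$. The preceding bounds give $\|m_s\|_2\le C\rho_{t-s}$. Since $b_0\ge0$, we also have $m_s\le b_s$.

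By (12), $|b_s|\le C_2/\Lambda$ for a constant $C_2$, so the increments of $m$ are at most $2C_2/\Lambda$ in size. Stop $m$ when it first falls below $-C_2/\Lambda$. Call the stopped martingale $m''$, and put $\xi''=m''_t$. It still lies below $b$, and so
$$\mathbb E_s\xi''\le D_s(\delta\rho_h-C_1w_h|y_s|),\qquad|\xi''|\le C/\Lambda,\qquad\|m''_s\|_2\le C\rho_{t-s}.\tag{24}$$

**Constructing $\xi'$.** Let $f=\gamma(\tau_t,\cdot)$. If $t\ge h_*$, put $t_*=t-h_*$ and let $\iota\in\{\pm1\}$ be the sign of $f'(Y_{t_*})$. For $t_*\le s<t$, define
$$A_s=\Big\{\iota\sum_{s<r\le t}\omega_r\le-(1-\delta)\sqrt{h\log h}\Big\},\qquad\mathcal E_s=\frac{\mathbf 1_{A_s}}{\mathbb Q_s(A_s)} .$$
In all other cases, put $\mathcal E_s=1$. By Stirling's formula, $\log\mathbb Q_s(A_s)/\log h\to-(1-\delta)^2/2$ as $h\to\infty$. Hence $\mathcal E_s\le Ch^{(1-\delta)/2}$ for all $h\ge1$. Set
$$\xi'=\rho_0D_t-\rho_tD_0-\sum_{s<t}\nabla_{t-s-1}D_s\mathcal E_s .$$
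Since $\nabla_{h-1}\le C\Lambda^{-1/2}h^{-3/2}$, we have $|\xi'|\le C\Lambda^{-1/2}$.

For $r\ge s$ we have $\mathbb E_s[D_r\mathcal E_r]=D_s$. Dropping the other nonpositive terms gives $\mathbb E_s\xi'\le\rho_hD_s$. Together with (24), this shows that $\xi$ is a schedule satisfying (17).

**Discarding the martingale terms.** Write
$$\xi'=m'_t+\sum_{s<t}\nabla_{h-1}D_s(1-\mathcal E_s),\qquad m'_s=\rho_{t-s}D_s-\rho_tD_0-\sum_{r<s}\nabla_{t-r-1}D_r .$$
Then $m'$ is a martingale started at $0$, with $|m'_s|\le C\rho_{t-s}$.

Since $\tau_t\ge\delta c/2$, Lemma 2 bounds $|f(y)|$, $|f'(y)|$ and $|f''(y)|$ by $Ce^{-y}$. By (16) and Azuma's inequality,
$$\|f(Y_t)-f(Y_s)\|_2+\|f'(Y_t)-f'(Y_s)\|_2\le C\sqrt{\kappa h}.\tag{25}$$
Let $s_j=\max(t+1-2^j,0)$. For $m=m'$ or $m''$, summing over the $O(\Lambda)$ indices with $s_j>0$ gives
$$\begin{aligned}|\mathbb E[f(Y_t)m_t]|&=\Big|\sum_j\mathbb E\big[(f(Y_t)-f(Y_{s_{j+1}}))(m_{s_j}-m_{s_{j+1}})\big]\Big|\\&\le C\sum_j\sqrt{\kappa2^j}\,\rho_{2^j-1}\le C\varepsilon\sqrt\Lambda .\end{aligned}\tag{26}$$
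This proves the lemma for $t<h_*$.

**Computing the profit.** Let $t\ge h_*$ and $t_*\le s<t$. Put $q_h=\sqrt{\kappa h\log(eh)}$, which is $o(1)$. By (16),
$$Y_t-Y_s=\sqrt\kappa\sum_{s<r\le t}\omega_r+W+O(\kappa h),$$
where $W$ is a sum of $h$ martingale differences of size $o(\sqrt\kappa)$.

Conditioning on $A_s$ multiplies probabilities by at most $Ch$. Azuma's inequality therefore gives the following bounds at time $s$, with or without this conditioning:

- $|W|$ has mean $o(q_h)$;
- $\sqrt\kappa\,|\sum_{s<r\le t}\omega_r|$ has mean $O(q_h)$;
- $(Y_t-Y_s)^2e^{|Y_t-Y_s|}$ has mean $O(q_h^2)$.

Taylor's formula now gives
$$\mathbb E_s[f(Y_t)(1-\mathcal E_s)]=\iota f'(Y_s)\sqrt\kappa\,z_h+o(q_h)e^{-Y_s}.$$
Here $z_h=\mathbb E_s[-\iota\sum_{s<r\le t}\omega_r\mid A_s]$ is deterministic. It satisfies $z_h\ge(1-\delta)\sqrt{h\log h}$ and $\sqrt\kappa\,z_h\le Cq_h$.

By (13) and the central limit theorem, $D_{t_*}\to p_\delta$ in $L^2$, uniformly in $t$. Since $D$ is a bounded martingale, (25) gives
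$$\mathbb E[\iota D_sf'(Y_s)]=\mathbb E\big[D_{t_*}|f'(Y_{t_*})|\big]+o(1)=p_\delta\,\mathbb E|f'(Y_t)|+o(1).$$
Summing over $s$ and using (13) and (26), we obtain
$$\mathbb E[f(Y_t)\xi_t]\ge2\lambda\sqrt\kappa\,(1-3\delta)(1-\delta)\frac\Lambda{\sqrt8}\,p_\delta\,\mathbb E|f'(Y_t)|-o(\varepsilon\Lambda).$$
Finally, $\lambda\sqrt\kappa\sim\varepsilon/(1+2\delta)$ and $(1-3\delta)(1-\delta)/(1+2\delta)\ge1-6\delta$. This proves the lemma. ∎
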